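\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}[lemma]{Proposition}
\def\E{\mathbb{E}}
\def\P{\mathbb{P}}
\def\cO{{\cal O}}
\def\cC{{\cal C}}
\def\ssum{\mathop{{\sum}^{*}}}
\def\loc{{\rm loc}}
\def\MAP{{\rm MAP}}
\def\itr{{\rm it}}

\begin{document}

\title{Random turbo and sparse-graph codes: below the stability threshold
the decoder gets stuck before the phase transition.}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Iterative decoding often fails at noise levels where optimal decoding still
works. We prove that this always happens, unless iterative decoding reaches
the local stability threshold of the no-error phase. The result concerns
decoders matched to a binary memoryless symmetric channel. It holds for
recursive turbo codes with a random permutation, and for all random multi-edge
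ensembles with nodes of bounded size. If such an ensemble has relative
distance $\delta_*$, the capacities at the two thresholds differ by at least a
constant times $\delta_*^2/\log^2(1/\delta_*)$. The constant depends only on
the Bhattacharyya parameter and on the number of checks per bit. For the
four-state turbo code studied by Montanari on the gaussian channel, we show
that the iterative, optimal and stability thresholds are distinct and that the
transition is of first order.
\end{abstract}

\section{Introduction.}

Turbo codes \cite{Berrou} and Gallager codes \cite{Gallager} have three
natural noise thresholds. The iterative decoder works up to $w_\itr$. The
optimal (MAP) decoder works up to $w_\MAP$, where the associated spin model
\cite{MS} has its phase transition. The transmitted word is stable against
small excitations up to $w_\loc$.

Montanari \cite{M} computed $w_\loc$ for turbo codes. His value agreed with
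simulations for a two-state code and disagreed for a four-state code.
Ref.~\cite{M} closes with two possible explanations: the transition is of
first order, or the decoder is trapped before the transition is reached. We
show that the second phenomenon occurs whenever $w_\itr<w_\loc$, for turbo
codes and for a very general class of random sparse-graph codes. For the
four-state code the first one occurs as well.

All channels are binary-input, memoryless and symmetric: the outputs carry an
involution $y\mapsto\bar y$ with $W(y|1)=W(\bar y|0)$. The decoder knows the
channel ($\beta=1$ in Ref.~\cite{M}). We write $C(W)$ for the capacity in nats,
$z(W)=\int\sqrt{W(y|0)W(y|1)}\,dy$ for the Bhattacharyya parameter, and
$W\preceq W^+$ if $W$ is a degraded version of $W^+$. The binary entropy is
$h_2$, and $\bar h(p)=h_2(\min(p,1/2))$.

An {\it ensemble} is specified by a finite list of nodes, called a cell. A
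node $v$ has a finite binary vector space $\cC_v$ and an ordered list of
coloured {\it sockets}, which are linear forms on $\cC_v$. There are two sorts
of nodes.
\begin{itemize}
\item For a {\it block} the space and the sockets are arbitrary. Some further
linear forms (possibly none) are its transmitted bits.
\item For a {\it check} the space is the even weight code on its sockets.
\end{itemize}
Each colour occurs equally often on blocks and on checks. We take $M$ cells
and, for each colour, match block sockets to check sockets uniformly at random.
There are $N$ transmitted bits and $\Lambda N>0$ checks. A {\it configuration}
assigns $x_i\in\cC_i$ to each block $i$. It violates a check if the block
sockets matched to that check have odd sum. Its {\it word} is the vector of its
transmitted bits. The code $\cC$ consists of the words of the configurations
which violate no check.

This covers irregular, protograph, multi-edge, generalized and spatially
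coupled LDPC ensembles, with or without punctured bits \cite{RU}. We say that
{\it iterative decoding succeeds} if the error probability of belief
propagation on the $x_i$ vanishes when first $N$, and then the number of
iterations, tends to infinity. This is the criterion of density evolution. We
say that {\it MAP decoding succeeds} if $H(X|Y)/N\to0$, and that it fails
otherwise. Here $X$ is a uniform codeword, $Y$ is the channel output, and the
entropy is averaged over the graph.

A {\it recursive turbo code} is given by coprime polynomials $g_1\ne1$ and
$g_2$ over $\mathbb{Z}_2$ with $g_1(0)=g_2(0)=1$. One transmits $n$ information
bits, their image under $g_2/g_1$, and the image of a uniformly permuted copy.
The definitions above apply with the two chains as blocks and with $n$ checks
of degree two. These blocks are unbounded, so we treat this case separately.

Let $A(\delta,\epsilon)$ be the number of words of weight at most $\delta N$
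which come from configurations violating at most $\epsilon N$ checks. Define
\begin{gather}
s(\delta)=\lim_{\epsilon\downarrow0}\limsup_{N\to\infty}
\frac1N\ln\E A(\delta+\epsilon,\epsilon),\label{spectrum}\\
\ln\frac1{z_\loc}=\limsup_{\delta\downarrow0}\frac{s(\delta)}{\delta},\qquad
\delta_*=\sup\big(\{0\}\cup\{\delta\le1: s(\delta)=0\}\big).
\end{gather}
Thus $\delta_*$ is the first moment relative distance of the ensemble. The
condition $z<z_\loc$ says that excitations of small linear weight are
suppressed. Appendix~\ref{AppA} checks that it follows from the familiar
stability conditions. For LDPC ensembles with bit degrees at least two, these
are $z<1$ and $z\lambda'(0)\rho'(1)<1$. For turbo codes the condition is that
of Ref.~\cite{M}:
\begin{equation}
z\,\Theta(z)<1,\qquad \Theta(z)=2\sum_{m\ge1}z^{{\rm weight}(s_m)},\qquad
s_m(x)=(1+x^{m\omega})\frac{g_2(x)}{g_1(x)},\label{stab}
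\end{equation}
where $\omega$ is the least positive integer such that $g_1$ divides
$1+x^\omega$.

\begin{theorem}\label{T1}
Fix an ensemble or a recursive turbo code, and let $z_1<z_\loc$. There is
$\gamma_0>0$ with the following property. If iterative decoding succeeds on
$W^+$, then MAP decoding succeeds on every $W\preceq W^+$ with $z(W)\le z_1$
and $C(W)\ge C(W^+)-\gamma_0$.
\end{theorem}

Along a continuous family of degraded channels, the iterative threshold can
therefore equal the MAP threshold only if $z\ge z_\loc$ there. This exception
does occur, for instance for cycle codes on the erasure channel. For ensembles
with linear distance the gap has an explicit lower bound, which involves
neither the degrees nor the sizes of the blocks.

\begin{theorem}\label{T2}
Consider any ensemble. Suppose that iterative decoding succeeds on $W^+$ and
MAP decoding fails on $W\preceq W^+$. Then $\gamma=C(W^+)-C(W)$ satisfies
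\begin{equation}
(1-z(W))\,\delta_*\le4\gamma+12\sigma,\qquad
\sigma\equiv\Lambda\,\bar h\big(\sqrt{8\gamma/\Lambda}\big).\label{gap}
\end{equation}
\end{theorem}

The third result answers the question of Ref.~\cite{M}. On the gaussian channel
with inputs $\pm1$ and noise variance $w^2$ one has $z=e^{-1/(2w^2)}$, and
$w_\loc$ is defined by equality in Eq.~(\ref{stab}).

\begin{theorem}\label{T3}
For every recursive turbo code on the gaussian channel, $w_\itr<w_\loc$
implies $w_\itr<w_\MAP$. For $g_1=1+x+x^2$ and $g_2=1+x^2$ one has
\begin{equation}
w_\itr<w_\MAP<w_\loc .
\end{equation}
For this code the transition is of first order: the optimal error probability
per transmitted bit tends to zero for $w<w_\MAP$, while its upper limit as
$N\to\infty$ exceeds a fixed positive constant for all $w>w_\MAP$.
\end{theorem}

On the erasure channel both thresholds can often be computed from the Maxwell
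construction \cite{MMU}. On general channels the area theorem bounds $w_\MAP$
from above \cite{MMRU}. The bound is tight for regular ensembles under
conditions on the degrees \cite{GMU}, and for large regular degrees the two
thresholds are known to be far apart (see Ref.~\cite{KRU}). The conflict
between distance and iterative performance has been studied through nodes of
degree two, mainly near the capacity of the erasure channel \cite{DRU,AT}. We
know of no earlier theorem which separates the two thresholds for general
ensembles and channels, or which bounds their difference by the distance.

The paper is organised as follows. Section~\ref{Fixed} associates with the
failure of MAP decoding a fixed point of belief propagation with positive
entropy. This step uses the established cavity and pinning methods
\cite{ASS,Mpin,CKPZ,DM}. Section~\ref{Balance} gives an entropy balance for the
decoder started from this fixed point. It is related to the matching condition
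of Ref.~\cite{MMRU}, to the potential of Ref.~\cite{KYMP} and to Bowen's
$f$-invariant \cite{Bowen}. The main new step is in Section~\ref{Simulation}:
if $\gamma$ is small, a local algorithm can imitate the decoding of a word which
was never sent. In Section~\ref{Count} we compare two correlated runs of this
algorithm, as in overlap gap arguments \cite{GS}, and find too many light
excitations. Section~\ref{Turbo} deals with turbo codes. The Appendices contain
the first moment and cavity computations.

\section{A fixed point beyond the MAP threshold.}\label{Fixed}

Sections~\ref{Fixed}--\ref{Count} concern an ensemble with bounded nodes, under
the following hypothesis.
\begin{itemize}
\item[\bf(H)] Iterative decoding succeeds on $W^+$ and MAP decoding fails on
$W\preceq W^+$. For some $\zeta>z\equiv z(W)$ and $\delta_0>0$ one has
$s(\delta)\le\delta\ln(1/\zeta)$ for $0<\delta<\delta_0$.
\end{itemize}
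We define $\gamma$ and $\sigma$ as in Theorem~\ref{T2}. We may assume that $W$
has finitely many outputs. Indeed a fine symmetric quantization preserves (H)
and changes $z$ and $\gamma$ arbitrarily little.

It is convenient to transmit a random coset. Every node, checks included,
receives an independent uniform $x_v\in\cC_v$. On each edge $e$ we observe the
sum $S_e$ of its two sockets, and we call $x_e$ the value of the block socket.
A transmitted bit $X_j$ has an independent noise $\nu_j\sim W(\cdot|0)$, and we
observe $Y_j=\nu_j$ or $\bar\nu_j$ according as $X_j=0$ or $1$. Given $S$, the
vector $X$ is uniform on a coset of $\cC$. By symmetry this is the original
decoding problem. We shall also {\it pin} each node independently with a small
probability $\alpha$, which means that $x_v$ is observed. The independent
variables $x_v$, $\nu_j$ and the pinning indicators are called {\it marks}.

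The graph converges locally to a random tree. The {\it kind} of a socket is its
colour together with the sort of its node. A half-tree of kind $c$ starts with
a uniformly chosen socket of that kind in the cell, together with its node.
Each other socket of this node is joined to an independent half-tree of the
matching kind. Seen from an edge, the tree consists of two independent
half-trees. Seen from a node, it has an independent half-tree on each socket.
We write $\ssum$ for a sum of expectations over the nodes, edges or bits of one
cell, divided by the number of transmitted bits in a cell.

Let $\pi=(\pi_c)$ be a family of laws on $[0,1]$. A {\it boundary socket} of
kind $c$ carries an observed number $m\sim\pi_c$ and a hidden value which
equals $1$ with probability $m$. Replace the subtrees of the first node of a
half-tree of kind $c$ by independent boundary sockets, and compute the
posterior probability that the root socket equals $1$. We call $\pi$ a
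{\it fixed point} if this probability has law $\pi_c$ for every $c$.

For a fixed point, Kolmogorov's extension theorem attaches a {\it message} $m$
to every socket of the infinite tree. We count the messages among the observed
data. By construction and martingale convergence, $m$ is the probability that
its socket equals $1$, given all the data of the half-tree behind it. These
data are the shape, the observations, and the messages directed towards the
socket. Two properties of an edge $e$ with messages $m,m'$ follow. Both hold
conditionally on the tree.
\begin{itemize}
\item[\bf(I1)] Given $(m,m',S_e,x_e)$, the hidden and observed variables on one
side of $e$ are independent of those on the other side.
\item[\bf(I2)] Given $(m,m',S_e)$, the observed variables on the two sides are
independent.
\end{itemize}
For (I1), we are conditioning two independent half-trees separately. For (I2),
the likelihood of $S_e$ given the data of the two half-trees depends only on
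$m,m'$. In both cases the messages directed away from $e$ are functions of
$(m,m',S_e)$ and of the data on their own side.

Let $T_e$ consist of the tree and $(m,m',S_e)$. Let $R_v$ consist of the
observations at $v$ and the $T_e$ of its edges. The law of $x_v$ given all the
observed data equals its law given $R_v$. For a bit $j$ of block $i$ put
$b_j=\P(X_j=1|R_i)$, and define
\begin{equation}
\Phi=\ssum_vH(x_v|R_v)-\ssum_eH(x_e|T_e),\qquad u=\ssum_j2b_j(1-b_j).
\label{Bethe}
\end{equation}

\begin{proposition}\label{P1}
Under {\rm(H)} there are $\alpha$ and a fixed point such that:
\begin{itemize}
\item[\rm(i)] $\Phi>0$;
\item[\rm(ii)] every message is almost surely a function of the half-tree
behind it and of its marks;
\item[\rm(iii)] $u=0$ or $u\ge\delta_0$.
\end{itemize}
\end{proposition}

The proof is in Appendix~\ref{AppB}. Property (ii) is known as endogeny
\cite{AB}. From now on we use this fixed point.

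\section{The entropy balance of the decoding algorithm.}\label{Balance}

We describe decoding as a conversation. We call $T_e$ the {\it transcript} of
$e$ and $R_v$ the {\it record} of $v$. A record always consists of the private
data of the node and the current transcripts of its edges. A node
{\it speaks} on an edge by appending its whole record to the transcript. In a
{\it call} on an edge, first the block speaks and then the check.

Label each edge by the positions of its two sockets in their nodes. Edges with
the same label are disjoint. A {\it round} goes through the labels in a fixed
order and makes a call on each edge with the current label.

Let $Y_j^+$ be an output of $W^+$ of which $Y_j$ is the degraded version. It is
drawn from its conditional law given $(X_j,Y_j)$, independently of everything
else. The {\it true conversation} has four stages.
\begin{enumerate}
\item Each block adds its outputs $Y_j^+$ to its private data.
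\item The nodes make $t$ rounds.
\item Each block adds $x_i$ to its private data.
\item The nodes make one more round.
\end{enumerate}
Whenever a block $i$ is about to speak to a check $a$ on an edge $e$, consider
$I(R_i;R_a|T_e)$. Let $\gamma_a$ be the sum of these quantities over the whole
conversation.

\begin{lemma}\label{L1}
For $t$ large enough, $\ssum_a\gamma_a\le\gamma$. Moreover $u\ge\delta_0$.
\end{lemma}

We shall use a standard fact about protocols. Suppose that two parties hold
data which are independent given their transcript. If one of them appends a
function of its own data and of the transcript, then their data are still
independent given the new transcript. In particular (I1) remains true at all
times, with conditioning on $(T_e,x_e)$.

\medskip\noindent{\it Proof of Lemma~\ref{L1}.}
We follow the quantity $\Phi$ of Eq.~(\ref{Bethe}) as the records and
transcripts grow. When $v'$ speaks to $v$ on $e$, it changes by
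\[
I(R_{v'};x_e|T_e)-I(R_{v'};x_v|R_v).
\]
By (I1) the first term equals $I(R_{v'};x_v,R_v|T_e)$. By the chain rule the
change is therefore $I(R_{v'};R_v|T_e)\ge0$. These changes can be added under
$\ssum$, because an edge has the same law when seen from either endpoint.

Stage 1 lowers $\Phi$ by $\kappa=\ssum_iI(x_i;(Y_j^+)_{j\in i}|R_i)$. By the
chain rule each bit contributes at most $I(X_j;Y_j^+|Y_j)\le\gamma$, so
$\kappa\le\gamma$. Stage 3 lowers $\Phi$ by $\eta_t=\ssum_iH(x_i|R_i)$. At that
time $R_i$ contains all the $Y_j^+$ and $S_e$ within distance $t$. Since
iterative decoding succeeds on $W^+$, we have $\eta_t\to0$. After stage 4 every
entropy in Eq.~(\ref{Bethe}) is zero. Hence, with $\Phi$ denoting the initial
value,
\begin{equation}
0\le\ssum_a\gamma_a\le\kappa+\eta_t-\Phi .\label{balance}
\end{equation}
The first claim follows once $\eta_t<\Phi$. If $u=0$, the initial records
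determine the transmitted bits, so $\kappa=0$. This contradicts
Eq.~(\ref{balance}) for large $t$. Hence $u\ge\delta_0$ by
Proposition~\ref{P1}. $\square$

\section{Decoding a word which was never sent.}\label{Simulation}

The true conversation consults the hidden variables in stages 1 and 3. We now
let each block invent this information from its current beliefs. The inventions
are not jointly consistent, and further iterations could amplify the
discrepancy. To prevent this we sacrifice a few checks, and use them to keep the
law of every transcript exactly right.

\begin{lemma}\label{L2}
There is a rule which uses only the observed data of Section~\ref{Fixed} and
independent coins at the nodes, and which produces a configuration $x'$ with
the following properties.
\begin{itemize}
\item[\rm(a)] Given the initial record of a block $i$, the variables $x_i'$ and
$x_i$ have the same law.
\item[\rm(b)] The configuration $x+x'$ violates on average a fraction at most
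$\sqrt{8\gamma/\Lambda}$ of the checks.
\end{itemize}
\end{lemma}

\noindent{\it Proof.}
Take $t$ as in Lemma~\ref{L1}. All laws are conditional on the tree. A
{\it true} law is a law in the true conversation.

Fix a check $a$, and let $P_k$ be the true law of its record after $k$
elementary steps. Define another law $Q_k$ as follows. Start from $Q_0=P_0$.
Whenever a block speaks to $a$ on $e$, draw what it says from its true
conditional law given $T_e$ alone. Whenever $a$ speaks, append its record as
usual. By the chain rule, the relative entropy $D(P_k\|Q_k)$ at the final step
has mean $\gamma_a$. Since records are cumulative, $L_k=dP_k/dQ_k$ is a
martingale under $Q$, with $L_0=1$. Put
\begin{equation}
\mu_k=\Big(\min_{l\le k}L_l\Big)\,Q_k,\qquad\hbox{so that}\qquad
\mu_k\le P_k .\label{domination}
\end{equation}

The {\it simulated conversation} starts from the same records and follows the
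same schedule, with three changes.
\begin{itemize}
\item In stages 1 and 3 a block draws its new private data from their true
conditional law given its record. The value drawn in stage 3 is $x_i'$.
\item Each check draws a uniform $U_a\in[0,1]$. It is {\it alive} after step
$k$ if $U_a<\min_{l\le k}L_l$, evaluated on its record. While alive it speaks
as before. Once dead it stays dead.
\item When a dead check has to speak on $e$ after step $k$, it announces a
record drawn from the measure $P_k-\mu_k$, conditioned on the current value of
$T_e$.
\end{itemize}
We prove two statements by induction on the steps.
\begin{itemize}
\item[(A)] The record of each block, and hence each transcript, has its true
law.
\item[(B)] On the event that $a$ is alive, $(U_a,R_a)$ is distributed according
to $1\{U<\min_{l\le k}L_l\}\,dU\,dQ_k$. In particular $R_a$ is distributed
according to $\mu_k$ on this event.
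\end{itemize}
Both hold initially, and private draws preserve them.

Suppose that a block $i$ speaks to $a$ on $e$. By (I2) and the fact about
protocols, the observed data and coins on the two sides of $e$ are independent
given the simulated $T_e$. By (A), what $i$ says has its true conditional law
given $T_e$. It therefore has this same law given $(U_a,R_a)$. This is the
transition which defines $Q$, so (B) is preserved. The record of $i$ changes
deterministically, so (A) is preserved too.

Now let $a$ reply. By (A), $T_e$ is distributed according to the corresponding
marginal of $P_k$. By (B), the part of this law on which $a$ is alive is the
marginal of $\mu_k$. The part on which $a$ is dead is thus the marginal of
$P_k-\mu_k$, and the rule for dead checks is well defined. The announced record
has law
\[
\mu_k+(P_k-\mu_k)=P_k .
\]
It contains the old transcript, so the new transcript has its true law. The
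block spoke just before, so its whole new record is a function of the new
transcript. This proves (A). The record of a living check changes
deterministically, which proves (B).

Statement (A) after stage 3 gives (a). In the true conversation the values
announced to $a$ in stage 4 satisfy $\sum_{e\ni a}(x_e+S_e)=0$. By (B) and
Eq.~(\ref{domination}), $x'$ almost surely satisfies the same equation at every
check which is alive at the end. Such a check is not violated by $x+x'$.

It remains to count the dead checks. The process $(1-L_k)_+$ is a
submartingale under $Q$, and $(1-L)_+^2\le2(L\ln L-L+1)$. By Doob's inequality,
with $P,Q,L$ taken at the final step,
\[
\P(a\hbox{ dies})=\E_Q\max_k(1-L_k)_+
\le2\big(\E_Q(1-L)_+^2\big)^{1/2}\le\sqrt{8D(P\|Q)} .
\]
Jensen's inequality and Lemma~\ref{L1} give (b). $\square$

\section{The excitations of small weight.}\label{Count}

\begin{proposition}\label{P2}
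Assume {\rm(H)}. For $0<\delta<\delta_0$ put
$\chi(\delta)=-\delta\ln[z+(1-z)\delta/\delta_0]$. For every $\eta>0$, with
probability tending to one,
\begin{align}
\frac1N\ln A\big(\delta+\eta,\,2\sqrt{8\Lambda\gamma}+\eta\big)
&\ge\chi(\delta)-\gamma-\sigma-\eta,\label{near}\\
\frac1N\ln A(2\delta+\eta,\,0)&\ge\chi(\delta)-\gamma-3\sigma-\eta.
\label{exact}
\end{align}
\end{proposition}

For small $\delta$ we have $\chi(\delta)\sim\delta\ln(1/z)$. This is the growth
rate at which the no-error phase becomes marginally stable.

\medskip\noindent{\it Proof.}
We first work on the tree. Include the coins among the marks, and let $E=x+x'$.
By Proposition~\ref{P1}(ii), $E$ is a function of the tree and of independent
marks. Resample each mark independently with probability $\tau$, and let
$\tilde E$ be the resulting configuration. Let $D$ be the word of $E+\tilde E$,
and let $B_j$ indicate that $\nu_j$ was resampled.

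{\it The weight of $D$.} Given the initial record of block $i$, the variables
$x_i$ and $x_i'$ are independent, since $x'$ uses only observed data and coins.
By Lemma~\ref{L2}(a) they have the same law. Hence, given the tree, the
transmitted bit $E_j$ equals $1$ with probability
$u_j=\E[2b_j(1-b_j)|\hbox{tree}]\le1/2$. Let $d(\tau)=\ssum_jD_j$. At $\tau=1$
the two runs are independent given the tree, so
\[
d(1)=\ssum_j2u_j(1-u_j)\ge u\ge\delta_0 .
\]
The orthogonal decomposition of a function of independent variables gives
$d(\tau)=\sum_{k\ge1}c_k[1-(1-\tau)^k]$ with summable $c_k\ge0$. Thus $d$ is
continuous, $d(0)=0$ and $d(\tau)\ge\tau d(1)$. We can therefore fix
$\tau\le\delta/\delta_0$ with $d(\tau)=\delta$.

{\it One bit.} Let $\nu_j'$ be $\nu_j$, flipped by the involution if $E_j=1$.
This is the noise which would explain $Y_j$ if $x'$ had been sent. By
Lemma~\ref{L2}(a) its law is $W(\cdot|0)$, whose entropy we call $H_0$. The
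same holds for the analogous variable $\tilde\nu_j'$ of the second run. Each of
these two variables is independent of $B_j$. When $B_j=0$, $\tilde\nu_j'$ equals
$\nu_j'$ flipped according to $D_j$.

Put $z_\tau=z+(1-z)\tau$, and consider the conditional law
\[
g(y,b|d)=\frac{\P(B_j=b)}{z_\tau^{\,d}}\times
\begin{cases}\sqrt{W(y|0)W(\bar y|0)}&\hbox{if }d=1,\ b=0,\\
W(y|0)&\hbox{otherwise.}\end{cases}
\]
On the event $B_j=0$, the last factor evaluated at $(\nu_j',B_j,D_j)$ is
$[W(\nu_j'|0)W(\tilde\nu_j'|0)]^{1/2}$. For a uniformly chosen bit $J$, Gibbs'
inequality gives
\begin{equation}
H(\nu_J',B_J|D_J)\le-\E\ln g(\nu'_J,B_J|D_J)=H_0+h_2(\tau)+\delta\ln z_\tau .
\label{onebit}
\end{equation}

{\it Finite graphs.} Approximate $E_i$ in probability by a function of the
marked ball of radius $r$ around $i$. Fix any sequence of graphs of the ensemble
which converges locally to the tree. This suffices, since the random graphs
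converge locally in probability. Apply the approximating function to the two
sets of marks, with value zero where the ball is not a tree. We keep the same
notation. Below, $o(1)$ vanishes when $N\to\infty$ and then $r\to\infty$.
Equation~(\ref{onebit}) holds up to $o(1)$, because its left hand side is
continuous in the law of finitely valued variables.

By Lemma~\ref{L2}(b) and subadditivity, the set of checks violated by $E$ has
entropy at most $N(\sigma+o(1))$. Given this set and $S$, the word $X'$ of
$x'=x+E$ lies in a known coset of $\cC$. Hence
\[
H(X'|S)\le\ln|\cC|+N(\sigma+o(1)).
\]
Since iterative decoding succeeds on $W^+$,
\[
H(X|Y,S)\le I(X;Y^+|Y,S)+H(X|Y^+,S)\le N(\gamma+o(1)).
\]
Moreover $H(Y|S)=NH_0+\ln|\cC|-H(X|Y,S)$. These three relations give
\[
H(\nu')\ge H(Y|X',S)\ge H(Y|S)-H(X'|S)\ge N(H_0-\gamma-\sigma-o(1)).
\]
The vector $B$ is independent of $\nu'$. Therefore
\begin{align}
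H(D)&\ge H(\nu',B)-H(\nu',B|D)\nonumber\\
&\ge H(\nu')+Nh_2(\tau)-NH(\nu_J',B_J|D_J)\nonumber\\
&\ge N(\chi(\delta)-\gamma-\sigma-o(1)).\label{HD}
\end{align}

For fixed $r$, the weight of $D$ and the number of checks violated by
$E+\tilde E$ are sums of variables with bounded range of dependence. Their
variances are $O(N)$. With probability tending to one they are at most
$N(\delta+o(1))$ and $N(2\sqrt{8\Lambda\gamma}+o(1))$ respectively. The
exceptional event contributes $o(N)$ to the entropy, so Eq.~(\ref{HD}) implies
Eq.~(\ref{near}).

Conditioning on the set of checks violated by $E+\tilde E$ lowers $H(D)$ by at
most $N(2\sigma+o(1))$. Hence at least
$\exp N(\chi(\delta)-\gamma-3\sigma-o(1))$ of these light words come from
configurations violating the same checks. Adding one of them to all the others
gives the codewords required by Eq.~(\ref{exact}). $\square$

\medskip\noindent{\it Proof of Theorem~\ref{T1} for bounded nodes.}
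Choose $\zeta\in(z_1,z_\loc)$, and then $\delta_0$ such that
$s(\delta)\le\delta\ln(1/\zeta)$ on $(0,\delta_0)$. Fix $\delta>0$ with
$z_1+(1-z_1)\delta/\delta_0<\zeta$. There is $\eta_0>0$ such that
$\chi(\delta)\ge s(\delta)+3\eta_0$ for all $z\le z_1$. Choose $\epsilon>0$ with
\begin{equation}
\limsup_{N\to\infty}\frac1N\ln\E A(\delta+\epsilon,\epsilon)<s(\delta)+\eta_0 .
\label{upper}
\end{equation}
Finally choose $\gamma_0$ such that $\gamma\le\gamma_0$ implies
$2\sqrt{8\Lambda\gamma}<\epsilon$ and $\gamma+\sigma<\eta_0$. If MAP decoding
failed on a channel $W$ as in the Theorem, then (H) would hold, and
Eq.~(\ref{near}) would contradict Eq.~(\ref{upper}). $\square$

\medskip\noindent{\it Proof of Theorem~\ref{T2}.}
We may assume $z<1$ and $\delta_*>0$. Then (H) holds with $\zeta=1$ and
$\delta_0=\delta_*$. For $\delta<\delta_*/2$, Eq.~(\ref{exact}) gives
$0=s(2\delta)\ge\chi(\delta)-\gamma-3\sigma$. Letting $\delta\uparrow\delta_*/2$
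we get
\[
\gamma+3\sigma\ge\frac{\delta_*}2\ln\frac2{1+z}\ge\frac{(1-z)\delta_*}4 .
\qquad\square
\]

\section{The three thresholds of a turbo code.}\label{Turbo}

The bounds of Proposition~\ref{P2} do not depend on the size of the blocks.
This allows us to pass to infinite chains. Let $r$ now denote the larger of the
degrees of $g_1$ and $g_2$. As in Ref.~\cite{M}, a chain is described by a
binary sequence $G$, with information bits $g_1G$ and parity bits $g_2G$.

\medskip\noindent{\it Proof of Theorem~\ref{T1} for turbo codes.}
Choose $\gamma_0$ as above, using the function $A$ of the turbo code and
$\Lambda=1/3$. Suppose that $W^+$ and $W$ contradict the Theorem. Divide both
chains into segments of length $K>r$, and reveal the last $r$ entries of $G$ in
each segment. By symmetry we may take these entries to be zero. The segments
are then the blocks of an ensemble with $\Lambda=1/3$. Its configurations are
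configurations of the turbo code, so its function $A$ is no larger.

Revealing entries of $G$ upgrades the extrinsic channel at each step of density
evolution. Thus iterative decoding of the new ensemble succeeds on $W^+$. It
lowers the entropy by at most $2rn\ln2/K$. Rounding $n$ to a multiple of $K$
changes the mean entropy by $O(K)$, since it alters $O(K)$ variables and
observations. So MAP decoding of the new ensemble fails on $W$ when $K$ is
large. Equation~(\ref{near}) again contradicts Eq.~(\ref{upper}). $\square$

\medskip
The same comparison shows that $w_\itr\le w_\MAP$.

\medskip\noindent{\it Proof of Theorem~\ref{T3}.}
The first assertion follows from Theorem~\ref{T1}, Lemma~\ref{LA} below, and
the continuity of $C$ and $z$ in $w$. For the four-state code,
Eq.~(\ref{stab}) reads $2z^5+z^2<1$ \cite{M}. Take $w^{-2}=\theta=0.5972$. Then
$2z^5+z^2<0.9998$, so $w<w_\loc$. We show that MAP decoding fails at this $w$,
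by Gallager's argument in the form of Ref.~\cite{WS}.

Let $P_Y$ be the law of the output, and $P^0_Y$ its law for independent uniform
inputs. Then $H(X|Y)=n\ln2-3nC+D(P_Y\|P_Y^0)$. In each chain, $g_2$ times the
information sequence equals $g_1$ times the parity sequence. This gives $2n$
linearly independent parity checks of weight at most $5$.

Condition on the $|Y_j|$ and consider the parities of the hard decisions in
these checks. Under $P_Y^0$ they are independent and uniform. Under $P_Y$ each
has bias $\prod_j\tanh(\theta|Y_j|)$, the product being over the check. By
superadditivity of relative entropy and Pinsker's inequality,
$D(P_Y\|P_Y^0)\ge nq^5$. Here $q=\E\tanh^2\xi$, and $\xi$ is gaussian with mean
and variance $\theta$.

For odd $f$ one has $\E f(\xi)=\E[f(\xi)\tanh\xi]$. The Cauchy--Schwarz
inequality with $f(\xi)=\sin(k\xi)$ and $k=0.85$ yields
\[
q\ge\frac{2e^{-k^2\theta}\sin^2(k\theta)}{1-e^{-2k^2\theta}\cos(2k\theta)}
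>0.394 .
\]
Since $C\le\frac12\ln(1+\theta)$, we obtain
\[
\frac1nH(X|Y)\ge\ln2-\frac32\ln1.5972+0.394^5>-0.00924+0.00949>0 .
\]
Hence $w_\itr\le w_\MAP<w_\loc$, and the first assertion makes the first
inequality strict.

We turn to the order of the transition. The derivative of the entropy with
respect to $w^{-2}$ is minus one half of the total mean square error
\cite{GSV}. This error is monotone in $w$. It is therefore $o(N)$ for
$w<w_\MAP$, and so is the expected number of bit errors.

Fix $w_1\in(w_\MAP,w_\loc)$ and let $w_\MAP<w\le w_1$. Transmit the zero word,
and let $Z$ be the sum of the likelihood ratios of all codewords to it. Then
$\E\ln Z=H(X|Y)$. The variable $N^{-1}\ln Z$ concentrates around its mean. For
the noise this is gaussian concentration. For the permutation it follows from
bounded differences, since a transposition changes $H(X|Y)$ by at most
$2\ln2$.

Let $Z'$ be the contribution of the codewords of weight at most $\delta_1N$. By
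Lemma~\ref{LA}, for some $\delta_1>0$ depending only on $w_1$,
\[
\E\sqrt{Z'}\le\E\sum_{c\in\cC,\ |c|\le\delta_1N}z^{|c|}=e^{o(N)} .
\]
Along a subsequence on which $H(X|Y)/N$ stays bounded away from zero, $Z'/Z\to0$
in probability. A posterior sample then has more than $\delta_1N$ wrong bits
with high probability. A sampled bit is wrong at most twice as often as the
optimal decision. The upper limit of the optimal error probability is thus at
least $\delta_1/2$, and by monotonicity this extends to $w>w_1$. $\square$

\section{Conclusion.}

For the codes considered here, iterative decoding can reach the optimal
threshold only when the strict stability condition fails there. If the two
thresholds were close, a local algorithm would produce about $z^{-\delta N}$
excitations of weight $\delta N$, which local stability forbids. In particular
the two explanations proposed in Ref.~\cite{M} do not exclude each other, and
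both are correct for the four-state code.

Several questions remain. We do not know whether the square root in
Eq.~(\ref{gap}) is necessary. The randomness of the graph is used in
Proposition~\ref{P1}, and we make no claim for a prescribed permutation. The
proof uses Bayes' rule throughout, so it does not cover $\beta\ne1$. Finally,
our results concern belief propagation. They do not exclude other efficient
decoders between the two thresholds, as the erasure channel shows.

\appendix

\section{The stability conditions.}\label{AppA}

\begin{lemma}\label{LA}
Let $0<\zeta<1$. For a recursive turbo code, $\zeta\Theta(\zeta)<1$ implies
$\zeta\le z_\loc$. For an LDPC ensemble with bounded degrees and bit degrees at
least two, $\zeta\lambda'(0)\rho'(1)<1$ implies $\zeta\le z_\loc$.
\end{lemma}

Both hypotheses are open conditions on $\zeta$, so they also imply
$\zeta<z_\loc$.

\medskip\noindent{\it Proof.}
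In both cases two sides with $n$ sockets each are joined by a uniform
permutation. The sides are the two chains, or the bits and the checks. Let
$Z_k(y)$ be the sum over the assignments of side $k$, with a factor $y$ for each
nonzero socket and $\zeta$ for each nonzero transmitted bit. We claim that for
small $y$
\begin{equation}
Z_k(y)\le(y\zeta)^{-2r}\exp n\big[\Theta_ky^2/2+O(y^3)\big],\qquad
\Theta_1\Theta_2<1 .\label{Zk}
\end{equation}
For LDPC codes this is immediate, with $r=0$, $\Theta_1=\zeta\lambda'(0)$ and
$\Theta_2=\rho'(1)$.

For a chain, extend $G$ by zeros. This accounts for the prefactor. Cut $G$ at
the runs of at least $r$ zeros. The pieces contribute to disjoint positions, so
it suffices to bound the total weight $T(y)$ of the pieces starting at a given
site, and to use $(1+T)^n$.

Since $g_1$ and $g_2$ are coprime, $G=p_1(g_1G)+p_2(g_2G)$ for fixed
polynomials $p_1,p_2$. The length of a piece is therefore at most a constant
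times the sum of its information and parity weights. The pieces of information
weight $l$ thus contribute at most
$(y/\zeta)^l\sum_L\binom L{l-1}\zeta^{cL}\le(c'y)^l$, for some $c,c'>0$. There
is no piece with $l=1$, because $g_1\ne1$. For $l=2$ the information sequence
must be $1+x^{m\omega}$, with parity sequence $s_m$. This proves
Eq.~(\ref{Zk}) with $\Theta_2=\Theta(\zeta)$ and $\Theta_1=\zeta^2\Theta(\zeta)$,
the information bits being transmitted by the first chain.

We may increase the $\Theta_k$ slightly, so that both are positive. Taking
$y^2=\max(\kappa,1/n)/\Theta_k$, the assignments with $\kappa n$ nonzero sockets
have total weight at most
\[
\exp n\Big[\frac\kappa2\ln\frac{e\Theta_k}\kappa+O(\kappa^{3/2})+o(1)\Big].
\]
Two given assignments, the first with $\kappa n$ nonzero sockets, agree on all
but $\epsilon N$ edges with probability at most
$e^{n\bar h(\epsilon N/n)}/\binom n{\kappa n}$. Their socket weights must then
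differ by at most $\epsilon N$. Up to an error which vanishes uniformly as
$\epsilon\to0$, the expected total weight of such pairs has exponent at most
$\frac\kappa2\ln(\Theta_1\Theta_2)+O(\kappa^{3/2})$. This is nonpositive for
small $\kappa$. A word of weight at most $\delta N$ has $\kappa=O(\delta)$.
Hence $s(\delta)\le\delta\ln(1/\zeta)$ for small $\delta$. $\square$

\section{The cavity computation.}\label{AppB}

Here we prove Proposition~\ref{P1}. We use the coset model of
Section~\ref{Fixed}, and allow uniformly random partial matchings. Unmatched
sockets are called {\it free}. The parameter $\alpha$ is uniform on
$[0,\alpha_0]$. The symbol $\cO$ denotes $\alpha$, the graph and all the
observations.

\medskip\noindent{\it Pinning.}
Let $V$ be a set of nodes chosen independently of $\alpha$ and of the marks. The
derivative of $H(x_V|\cO)$ with respect to $\alpha$ is
$-(1-\alpha)^{-1}\sum_vI(x_V;x_v|\cO)$, at fixed $\alpha$. After averaging over
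$\alpha$ we get
\begin{equation}
\sum_vI(x_V;x_v|\cO)\le{\rm const}\cdot|V|/\alpha_0 .\label{pin}
\end{equation}
Suppose that there are at least $\ell$ free sockets of each kind. By
Eq.~(\ref{pin}), the chain rule and Pinsker's inequality, the posterior law of
any fixed number of uniformly chosen free sockets is within $O(\ell^{-1/2})$ of
the product of its marginals, in mean total variation.

\medskip\noindent{\it The limit.}
Let $F(M,\ell)=H(x|\cO)$ for the model with $M$ cells in which the number of
free sockets of each kind is $\ell$ times their number in a cell. Since MAP
decoding fails, we can choose $\alpha_0>0$ and a sequence $M\to\infty$ along
which $F(M,0)/M$ is bounded away from zero. Put $\ell=\lfloor M^{1/4}\rfloor$,
and let $M'$ be uniform on $\{\ell^2+1,\dots,M\}$. We have
$F(M,\ell)\ge F(M,0)$ and $F(\ell^2,\ell)=o(M)$. By telescoping,
\begin{equation}
\liminf\E\,[F(M',\ell)-F(M'-1,\ell)]>0 .\label{increment}
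\end{equation}

In the model $(M',\ell)$, let $\hat\pi_c$ be the empirical law of the posterior
marginals of the free sockets of kind $c$. Let $\hat u$ be the average of
$2\P(X_j=0|\cO)\P(X_j=1|\cO)$ over the transmitted bits. Along a subsequence,
$(\alpha,\hat\pi,\hat u)$ converges in law to a random triple
$(\alpha,\pi,u')$.

Consider a ball of fixed radius around a uniformly chosen node of a given type,
or around a uniformly chosen free socket of a given kind. We claim that its
shape, its marks and the posterior law of its variables converge jointly with
this triple. Given the triple, the limit is the random tree of the same radius,
with independent boundary sockets drawn from $\pi$.

Indeed $\ell/M'\to0$, so with high probability the ball is a tree with no other
free socket. The empirical law of the shapes concentrates. Hence the shape is
asymptotically independent of the triple. Given the shape, deleting the ball
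leaves a model of the same form, and the ball is attached to uniformly chosen
free sockets of this model. By Eq.~(\ref{pin}) these sockets are asymptotically
independent. Their marginals are sampled from the empirical laws of the reduced
model.

Let $V$ be the set of attachment nodes. The observations added with the ball
carry information at most $I(x_V;x_v|\cO)$ about any other $x_v$, where $\cO$
refers to the reduced model. By Eq.~(\ref{pin}) they change $\hat\pi$ and
$\hat u$ by $o(1)$ in probability. Finally the joint law of the variables and
observations in the ball is continuous in the boundary marginals. This proves
the claim.

The marginal of a uniformly chosen free socket of kind $c$ has conditional law
$\hat\pi_c$. Applying the claim to this socket shows that $\pi$ is almost surely
a fixed point. Applying it to blocks shows that $u'$ equals the quantity $u$ of
Eq.~(\ref{Bethe}).

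\medskip\noindent{\it Property {\rm(i)}.}
Delete the nodes of one cell from the model $(M',\ell)$. With probability
$1-o(1)$ they have no free sockets and no edges between them, and the result is
the model $(M'-1,\ell+1)$. In the remaining cases the numbers of edges differ by
a bounded amount, so these cases contribute $o(1)$ below. Adding one cell's
number of random edges of each colour then gives the model $(M'-1,\ell)$.

The sockets involved are asymptotically independent boundary sockets. By the
chain rule, attaching a node $v$ to sockets with marginals $m_e$ changes the
mean entropy by $H(x_v|R_v)-\sum_{e\ni v}\E h_2(m_e)+o(1)$. Joining two sockets
with marginals $m,m'$ changes it by
$H(x_e|T_e)-\E h_2(m)-\E h_2(m')+o(1)$. The terms $h_2$ cancel in the
difference. The increment in Eq.~(\ref{increment}) therefore converges to
$\E\Phi$ times the number of transmitted bits in a cell. Hence $\Phi>0$ with
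positive probability.

\medskip\noindent{\it Property {\rm(ii)}.}
Apply Eq.~(\ref{pin}) to the node of a uniformly chosen free socket. Restrict
the sum to a ball and pass to the limit. For almost every $(\alpha,\pi)$ we
obtain $\sum_vI(x_o;x_v|\hbox{data})<\infty$ in expectation on each half-tree,
where $x_o$ is the value of the root socket.

Let $m$ be the root message, and $m^v$ its value when $x_v$ is also revealed.
Condition on the shape and the marks up to depth $r$. The pairs $(m_e,S_e)$ which
enter the nodes of depth $r$ from outside are then independent, and $m$ is a
function of them. For $v$ at depth $r$, $m^v$ does not depend on the pairs which
enter $v$. By the Efron--Stein and Pinsker inequalities, the mean conditional
variance of $m$ is at most
\[
{\rm const}\cdot\E\sum_{v\ {\rm at\ depth}\ r}(m-m^v)^2\le
{\rm const}\cdot\E\sum_{v\ {\rm at\ depth}\ r}I(x_o;x_v|\hbox{data}).
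\]
This tends to zero as $r\to\infty$. Thus (ii) holds almost surely.

\medskip\noindent{\it Property {\rm(iii)}.}
In the model $(M',\ell)$, with $N'$ transmitted bits, consider the relative
distance between the word of $x$ and that of a posterior sample. Given $\cO$,
its mean is $\hat u$. By Eq.~(\ref{pin}) its conditional variance tends to zero
in mean. Hence it converges in law to $u$.

Complete the matching uniformly. The difference of the two words comes from a
configuration which violates $O(\ell)=o(N')$ checks. The posterior probability
of a given difference $c$ is at most the minimum of $1$ and its likelihood
ratio. It is thus at most the square root of this ratio, whose mean is
$z^{|c|}$. The probability that the relative distance lies within $\epsilon$ of
$\delta$ is therefore at most
\[
z^{(\delta-\epsilon)N'}\,\E A(\delta+\epsilon,\epsilon).
\]
By (H) this tends to zero for each $\delta\in(0,\delta_0)$, if $\epsilon$ is
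small enough. Hence $u\notin(0,\delta_0)$ almost surely.

Properties (ii) and (iii) hold almost surely and (i) holds with positive
probability, so some $(\alpha,\pi)$ has all three. $\square$

\end{document}
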